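# THE COMPLEXITY OF TRUST REGION TIMESTEP SELECTION WITH AND WITHOUT RANDOM PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Levenberg–Marquardt algorithm studied by Higham [*SIAM J. Numer. Anal.*, 37 (1999), pp. 194–210] is also an adaptive linearized implicit Euler method for gradient ODEs. It doubles or halves a shift, tests the shifted Hessian for definiteness, and never computes a direction of negative curvature. We ask how its cost depends on the precision with which its steps are taken. Let the objective be bounded below, with Lipschitz gradient and Hessian, and let the margin in the definiteness test be matched to the gradient tolerance $\tau$. Write $\kappa\propto\tau^{-3/2}$ for the optimal complexity of second order methods. In exact arithmetic the algorithm takes $O(\kappa^{4/3})$ iterations. Now let accepted steps receive isotropic random perturbations of scaled size $2^{-b}$, where $b$ is at least a constant multiple of the logarithm of the dimension, $\kappa$, and the scaled Hessian bound. Then, with probability at least $1-2^{-b}$, it takes $O(\kappa\min\{\kappa^{1/3},\log\kappa+\sqrt b\})$ iterations. The term $\log\kappa$ disappears if steps with a poor reduction ratio are rejected. In dimension three or more, and for large $\kappa$, examples attain all of these bounds. Thus a polynomially small perturbation lowers the worst case from $\tau^{-2}$ to $\tau^{-3/2}$, up to a logarithmic factor. We also give a sharp bound for reaching approximate second order points.

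**Key words.** gradient system, Levenberg–Marquardt, random perturbation, saddle point, timestep selection, worst-case complexity

**AMS subject classifications.** 65K05, 65L06, 90C60

## 1. Introduction.

Minimizing a smooth function $f:\mathbb R^m\to\mathbb R$ and driving the gradient system

$$\mathbf x'(t)=-\nabla f(\mathbf x(t))\tag{1.1}$$

to a stable steady state are closely related tasks. Higham [12] analyzed an algorithm that serves for both. It goes back to Goldfeld, Quandt, and Trotter [10] and to Fletcher [9]. Each step solves one linear system with matrix $\nabla^2f+\nu I$, and $1/\nu$ plays the role of a timestep. The shift $\nu$ is doubled or halved according to a ratio test. It is also doubled whenever the smallest eigenvalue of the matrix is below a margin $\epsilon$.

This eigenvalue test is the algorithm's only device for dealing with negative curvature, and it has a price. On a ridge of $f$ it keeps the timestep small, even when the gradient has no component that points off the ridge. An error in the last digits of the iterate would be amplified and would end the slow phase. This suggests a question: *how does the number of iterations depend on the accuracy with which the steps are taken?*

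We answer it for functions that are bounded below and have Lipschitz gradient and Hessian. Let $L$ be the Lipschitz constant of the Hessian and $D$ a bound on the initial optimality gap. Take the gradient tolerance to be $\tau=\epsilon^2/L$, and put $\kappa=DL^{1/2}\tau^{-3/2}$. Suppose that accepted steps are perturbed uniformly in a ball of radius $2^{-b}\epsilon/L$. Under the mild conditions (3.3) on $b$ and the initial shift, the number of iterations is, with high probability, at most a constant times

$$\kappa\,\min\{\kappa^{1/3},\ \log\kappa+\sqrt b\,\}.\tag{1.2}$$

Exact arithmetic is the case $b=\infty$. For $m\ge3$ and large $\kappa$, each of the three terms is attained by an example. In the worst case, therefore, extra precision makes the algorithm slower.

Cubic regularization needs $O(\kappa)$ iterations [5, 19], and no method does better in high dimension [3]. Newton's method with the usual safeguards may need almost $\tau^{-2}$ iterations [4]. For a Newton method safeguarded only by a shift and a line search, Ueda and Yamashita [24] proved the bound $O(\tau^{-2})$, and this is the best order we have found in the literature for methods of the type in [10]. The faster regularized Newton methods of [2, 11, 22, 25] all take explicit negative curvature steps on some iterations. For example, Gratton, Jerad, and Toint [11] obtain $O(\tau^{-3/2}\log(1/\tau))$ in this way. Simpson and Becker [23] obtain $O(\tau^{-3/2})$ with a matrix square root and an approximate eigenvector. We do not improve the optimal order. We show that the classical algorithm comes within a logarithm of it with none of this machinery, and within the square root of a logarithm after a change to one threshold.

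Random perturbation is an established way to leave saddle points. Jin et al. [13, 14] analyzed it for gradient descent. Paternain, Mokhtari, and Ribeiro [21] used it in a Newton method based on the absolute value of the Hessian. Dragomir et al. [7] used it in a trust region method with truncated conjugate gradients. On general smooth functions, the iteration bounds in [7, 13, 14] are of order $\tau^{-2}$ up to logarithms. Cortild and Cartis [6] study a different model, in which the objective itself is perturbed.

From [13, 14] we take the idea of comparing two runs that differ along an unstable direction, and the observation that a long path forces a large decrease. Two further arguments are needed here. First, the timestep depends discontinuously on the iterate, so nearby runs need not use the same maps. Muşat and Boumal [17] discuss this obstacle for line searches. We show that the timestep can branch only near the pole of the stability function, where the expansion is large enough to pay for the branching. Second, we follow a Rayleigh quotient along the run, which gives the correct power of $b$ without any spectral gap.

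Section 2 recalls the underlying method. Section 3 defines the algorithm, explains (1.2) informally, and proves the upper and lower bounds. Section 4 interprets the results in terms of timestepping. The appendix contains a lemma on perturbed inverse iteration.

## 2. Numerical methods.

Write $f_k$, $\mathbf g_k$, and $G_k$ for the value, gradient, and Hessian of $f$ at $\mathbf x_k$. All norms are Euclidean, and $\lambda_{\min}$ denotes the smallest eigenvalue. The local quadratic model is

$$q_k(\boldsymbol\delta)=f_k+\mathbf g_k^T\boldsymbol\delta+\tfrac12\boldsymbol\delta^TG_k\boldsymbol\delta .$$

The Levenberg–Marquardt step with shift $\nu_k>0$ solves

$$(G_k+\nu_kI)\boldsymbol\delta_k=-\mathbf g_k.\tag{2.1}$$

It is also the linearized implicit Euler step for (1.1) with $\Delta t_k=1/\nu_k$. The actual reduction, the predicted reduction, and their ratio are

$$\Delta f_k=f_k-f(\mathbf x_k+\boldsymbol\delta_k),\qquad \Delta q_k=f_k-q_k(\boldsymbol\delta_k),\qquad r_k=\Delta f_k/\Delta q_k .$$

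We set $r_k=1$ if $\boldsymbol\delta_k=\mathbf 0$. From (2.1), for any scalar $t$,

$$f_k-q_k(t\boldsymbol\delta_k)=(t-\tfrac12t^2)\,\boldsymbol\delta_k^T(G_k+\nu_kI)\boldsymbol\delta_k+\tfrac12\nu_kt^2\|\boldsymbol\delta_k\|^2.\tag{2.2}$$

If $\nabla^2f$ has Lipschitz constant $L$, then

$$|f(\mathbf x_k+\mathbf d)-q_k(\mathbf d)|\le\tfrac L6\|\mathbf d\|^3,\qquad\|\nabla f(\mathbf x_k+\mathbf d)-\mathbf g_k-G_k\mathbf d\|\le\tfrac L2\|\mathbf d\|^2.\tag{2.3}$$

## 3. A perturbed trust region algorithm.

### 3.1. The algorithm.

Given $\mathbf x_0$, $\nu_0>0$, a margin $\epsilon>0$, and a radius $\sigma\ge0$, iteration $k$ is as follows.

**ALGORITHM 3.1.**

1. *If $\lambda_{\min}(G_k+\nu_kI)<\epsilon$, set $\mathbf x_{k+1}=\mathbf x_k$ and $\nu_{k+1}=2\nu_k$, and end the iteration.*
2. *Solve (2.1) and compute $r_k$.*
3. *Set $\nu_{k+1}=2\nu_k$ if $r_k<\frac14$, set $\nu_{k+1}=\nu_k$ if $\frac14\le r_k\le\frac34$, and set $\nu_{k+1}=\nu_k/2$ if $r_k>\frac34$.*
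4. *If the step is accepted, set $\mathbf x_{k+1}=\mathbf x_k+\boldsymbol\delta_k+\boldsymbol\xi_k$. Otherwise set $\mathbf x_{k+1}=\mathbf x_k$.*

The *simple* rule accepts a step when $r_k>0$, and the *strict* rule accepts it when $r_k\ge\frac14$. On a *perturbed* step, $\boldsymbol\xi_k$ is uniform on the ball of radius $\sigma$ and independent of the past. On other steps $\boldsymbol\xi_k=\mathbf 0$. All results hold for either of the following policies.

- (P1) Every accepted step is perturbed.
- (P2) An accepted step is perturbed exactly when the preceding iteration failed the eigenvalue test in line 1.

Policy (P1) is an idealized model of rounding error, and (P2) is a deliberate modification. With $\sigma=0$ and the simple rule we recover Algorithm 3.3 of [12].

Without perturbations the algorithm can converge to a saddle point. Take $f(t,y)=\frac12t^2-\frac12y^2+\frac14y^4$ and $\mathbf x_0=(1,0)$. The iterates stay on $y=0$, and the test is passed exactly when $\nu_k\ge1+\epsilon$. Each such step has $r_k=1$ and multiplies $t$ by $\nu_k/(1+\nu_k)$. The shifts are bounded, so $\mathbf x_k$ tends to the saddle at the origin, with $\mathbf g_k\ne\mathbf 0$ throughout.

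This is the familiar hard case [16]; see also [1] on avoiding saddles with steps of the form (2.1). It shows that the semidefiniteness assertion in [12, Theorem 3.4] needs a further hypothesis. The proof there deduces $\nu_k\to0$ from $r_k\to1$ along a subsequence, but failed tests may double $\nu_k$ in between. Our proofs do not use that theorem.

We assume that $f\in C^2(\mathbb R^m)$ and that, for all $\mathbf x$ and $\mathbf y$,

$$\|\nabla^2f(\mathbf x)-\nabla^2f(\mathbf y)\|\le L\|\mathbf x-\mathbf y\|,\qquad\|\nabla^2f(\mathbf x)\|\le\ell,\qquad f(\mathbf x_0)-\inf f\le D.\tag{3.1}$$

Define $\tau$, $\kappa$, and $b\in(0,\infty]$ by

$$\tau=\frac{\epsilon^2}{L},\qquad\kappa=\frac{L^2D}{\epsilon^3}=\frac{DL^{1/2}}{\tau^{3/2}},\qquad\sigma=2^{-b}\frac\epsilon L.\tag{3.2}$$

Our conditions on the parameters are

$$\kappa\ge2,\qquad\frac1\kappa\le\frac{\nu_0}{\epsilon}\le\kappa,\qquad b\ge C_0\log_2\big(m\kappa(1+\ell/\epsilon)\big),\tag{3.3}$$

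where $C_0$ is a sufficiently large absolute constant. The symbols $C$ and $c$, and the constants in $O(\cdot)$, also denote positive absolute constants. The values of $C$ and $c$ may change from line to line.

Let $N$ be the first $k$ with $\|\mathbf g_k\|\le\tau$. Let $N_\gamma$ be the first $k$ with

$$\|\mathbf g_k\|\le\tau\quad\text{and}\quad\lambda_{\min}(G_k)\ge-\gamma\epsilon .$$

Both counts include rejected iterations and failed tests.

Replacing $f(\mathbf x)$ by $L^2\epsilon^{-3}f(\epsilon\mathbf x/L)$, $\nu_k$ by $\nu_k/\epsilon$, and $\ell$ by $\ell/\epsilon$ leaves the algorithm unchanged. In all lemmas and proofs we therefore take

$$L=\epsilon=\tau=1,\qquad D=\kappa,\qquad\sigma=2^{-b}.$$

### 3.2. Motivation for the complexity analysis.

The argument in this subsection is informal and is not used later.

Suppose that the iterates travel along a ridge on which $\lambda_{\min}(G_k)\approx-\mu$ and $\|\mathbf g_k\|\approx1$. The eigenvalue test holds $\nu_k$ near $\mu$. Each step then has length about $1/\mu$ and reduces $f$ by about $1/\mu$. If the ridge persists, the cost is $\kappa\mu$ iterations. Since $f$ is bounded below, $\mu$ is at most of order $\kappa^{1/3}$. This gives the first term in (1.2).

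A displacement across the ridge is multiplied on each step by about $\nu_k/(\nu_k-\mu)$, which is roughly 2 or more. A perturbation of size $2^{-b}$ thus becomes significant after about $b$ steps. However, the unstable direction can be exchanged for another while the iterate travels a distance of order $\mu$, and that takes about $\mu^2$ steps. The iterates can therefore be held on the ridge if $\mu^2\lesssim b$, but not otherwise. This gives the term $\kappa\sqrt b$.

The term $\kappa\log\kappa$ has a different source. Under the simple rule, a sequence of accepted steps with almost no decrease can raise $\nu_k$ from 1 to $\kappa^{1/3}$. About $\log\kappa$ halvings are then needed to bring it back.

### 3.3. Upper bounds.

We assume (3.1) and (3.3), and normalize so that $\inf f=0$. Put

$$\mu_k=\max\{0,-\lambda_{\min}(G_k)\},\qquad\bar n=\lfloor2^{b/2}\rfloor,\qquad T=\lceil8b\rceil .$$

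When $b=\infty$ we take $\bar n=\infty$ and do not use $T$. For finite $b$, a large enough $C_0$ ensures that

$$\bar n\sigma(1+\ell)\le\tfrac18,\qquad\sqrt m\,\kappa\sigma\le1,\qquad(T+1)\sigma\le\tfrac12.\tag{3.4}$$

If iteration $k$ passes the eigenvalue test, then (2.1)–(2.3) give

$$\|\boldsymbol\delta_k\|\le\|\mathbf g_k\|,\qquad\Delta q_k\ge\tfrac12(\nu_k+1)\|\boldsymbol\delta_k\|^2,\qquad|r_k-1|\le\frac{\|\boldsymbol\delta_k\|}{3(\nu_k+1)}.\tag{3.5}$$

We call such a step *short* if $\|\boldsymbol\delta_k\|\le\frac14$. We call it *long* if $\|\boldsymbol\delta_k\|>\frac14$ and $r_k\ge\frac14$. A short step has $r_k>\frac34$, so it halves the shift. Short and long steps are accepted under both rules, and they satisfy

$$\Delta f_k\ge\tfrac18(\nu_k+1)\|\boldsymbol\delta_k\|^2.\tag{3.6}$$

Every other iteration doubles the shift.

**LEMMA 3.2.** *For $k\le\bar n$ we have $\mu_k\le(3\kappa)^{1/3}\le\kappa$ and $\nu_k\le4\kappa$. The sum of $\Delta f_k$ over the accepted steps with $k<\bar n$ is at most $2\kappa$.*

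*Proof.* Since $f\ge0$, we have $\|\nabla f\|^2\le2\ell f$. Hence a perturbation raises $\sqrt f$ by at most $\sigma\sqrt{\ell/2}$. By (3.4), $f_k\le(\sqrt\kappa+\frac18)^2\le2\kappa$ for $k\le\bar n$. Each perturbation therefore raises $f$ by at most $2\sigma\sqrt{\kappa\ell}$, and together they raise it by at most $\kappa$. This proves the last assertion.

Suppose that $q_k(\mathbf d)\le f_k-\frac12a\|\mathbf d\|^2$ for some $\mathbf d$ of length $2a$. Then (2.3) gives $0\le f(\mathbf x_k+\mathbf d)\le2\kappa-\frac23a^3$, so $a^3\le3\kappa$. Taking $\mathbf d$ along a suitably signed eigenvector bounds $\mu_k$.

If the test is passed and $r_k<\frac14$, then $\|\boldsymbol\delta_k\|>2\nu_k$ by (3.5). By (2.2) we may then take $\mathbf d$ along $\boldsymbol\delta_k$ with $a=\nu_k$. If the test is failed, then $\nu_k<1+\mu_k$. So the shift is doubled only when $\nu_k\le1+(3\kappa)^{1/3}\le2\kappa$. ∎

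The margin in the eigenvalue test prevents a short step from being followed by a poor ratio.

**LEMMA 3.3.** *Let step $k$ be short, and let $i>k$ be the next iteration that passes the eigenvalue test. Then*

$$\|\mathbf g_{k+1}\|\le\nu_k\|\boldsymbol\delta_k\|+\tfrac14,\qquad|\mu_{k+1}-\mu_k|\le\tfrac12,\tag{3.7}$$

*and $r_i>\frac34$. Moreover, $\nu_i$ is the first of $\nu_k/2,\nu_k,2\nu_k,\dots$ that passes the test at $\mathbf x_{k+1}$, and so*

$$\nu_i\le\max\{\nu_k/2,\ 2\mu_i+2\}.\tag{3.8}$$

*Proof.* By (2.1) and (2.3), $\|\mathbf g_{k+1}\|\le\nu_k\|\boldsymbol\delta_k\|+\frac1{32}+\ell\sigma$. Also $\|G_{k+1}-G_k\|\le\frac14+\sigma$. These give (3.7).

Failed tests leave the iterate fixed and double the shift. This gives the description of $\nu_i$, and (3.8) follows because a failed shift is less than $\mu_i+1$. Finally,

$$\|\boldsymbol\delta_i\|\le\|\mathbf g_{k+1}\|\le\tfrac14(\nu_k+1)\le\tfrac12(\nu_i+1),$$

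so $|r_i-1|\le\frac16$ by (3.5). ∎

Call a short step *settled* if $\nu_k\le2\mu_k+2$. Put $\theta=1/500$. Given a short step $k$, let $\mathbf s_0=\boldsymbol\delta_k,\mathbf s_1,\mathbf s_2,\dots$ be the successive accepted steps, without their perturbations. We say that the algorithm *stalls at $k$* if $\mathbf s_0,\dots,\mathbf s_T$ are all short and

$$\sum_{j=0}^T(\|\mathbf s_j\|+\sigma)\le\theta\mu_k.\tag{3.9}$$

The next lemma is the main step in the analysis.

**LEMMA 3.4.** *Let $b<\infty$ and $k<\bar n$. Condition on the run up to the computation of $\boldsymbol\delta_k$, and suppose that step $k$ is settled and perturbed, with $\mu_k\ge500$. Then the algorithm stalls at $k$ with probability at most $\sigma^2$.*

*Proof.* Write $\mu=\mu_k$, so that $\theta\mu\ge1$. Let $\mathbf y_j$ be the point from which $\mathbf s_j$ is taken, let $\alpha_j$ be the shift used, and let $H_j=\nabla^2f(\mathbf y_j)$. In a stalling run, the polygon $\mathbf y_0,\dots,\mathbf y_{T+1}$ has length at most $\theta\mu$.

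*The possible shifts.* In a stalling run, $|\lambda_{\min}(H_j)+\mu|\le\theta\mu$. The test at $\mathbf y_j$ therefore fails for shifts below $(1-\theta)\mu$ and succeeds for shifts of at least $(1+2\theta)\mu$.

Let $\nu^\star$ be the least number of the form $2^i\nu_0$, $i\in\mathbb Z$, that is at least $(1-\theta)\mu$. Then $\nu^\star<2\mu$, and the shift $2\nu^\star$ always passes. Since $\alpha_0\le2\mu+2<4\nu^\star$, we have $\alpha_0\in\{\nu^\star,2\nu^\star\}$. By Lemma 3.3 and induction, $\alpha_1,\dots,\alpha_T$ lie in the set

$$\mathcal A=\begin{cases}\{\nu^\star\},&\nu^\star\ge(1+2\theta)\mu,\\ \{\nu^\star,2\nu^\star\},&\nu^\star<(1+2\theta)\mu.\end{cases}$$

Define $\chi(\alpha)=1.02\,(1-0.95\mu/\alpha)$, which is positive on $\mathcal A$. In the first case $\chi(\nu^\star)<0.54$. In the second case $\chi(\nu^\star)<0.06$ and $\chi(2\nu^\star)<0.54$. In both cases,

$$\sum_{\alpha\in\mathcal A}\chi(\alpha)\le\tfrac23.\tag{3.10}$$

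*Two runs with the same shifts.* Attach an independent random vector to each accepted step, whether or not it is used. Let $\mathbf v$ be a unit eigenvector of $H_0$ with eigenvalue $-\mu$. Fix the vectors attached to $\mathbf s_1,\dots,\mathbf s_T$, and fix the component of $\boldsymbol\xi_k$ orthogonal to $\mathbf v$.

Consider two different values of $\mathbf v^T\boldsymbol\xi_k$ that give stalling runs with the same word $(\alpha_1,\dots,\alpha_T)$. Mark the second run with primes and put $\mathbf d_j=\mathbf y_j'-\mathbf y_j$. Then $\mathbf d_1$ is a nonzero multiple of $\mathbf v$, and $\|\mathbf d_j\|\le2\theta\mu$ for $j\le T+1$.

Under (P2), step $j\ge1$ is perturbed exactly when $\alpha_j\ne\alpha_{j-1}/2$. So under either policy the two runs receive the same later perturbations. Subtracting their equations (2.1) gives, for $1\le j\le T$,

$$(H_j+\alpha_jI)\mathbf d_{j+1}=\alpha_j\mathbf d_j+\mathbf w_j,$$

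where

$$\mathbf w_j=H_j\mathbf d_j-\nabla f(\mathbf y_j')+\nabla f(\mathbf y_j)-(H_j'-H_j)\mathbf s_j'.$$

Thus $\|\mathbf w_j\|\le\eta_j\|\mathbf d_j\|$, with

$$\eta_j:=\tfrac12\|\mathbf d_j\|+\|\mathbf s_j'\|\le2\theta\mu\le\tfrac2{499}\alpha_j .$$

The number $\omega_j=(\alpha_j+\eta_j)^2/(\alpha_j-\eta_j)^2$ satisfies $\omega_j\le1.02$ and $(\omega_j-1)\alpha_j\le5\eta_j$.

Let $\rho_j=\mathbf d_j^TH_j\mathbf d_j/\|\mathbf d_j\|^2$. We claim that $\mathbf d_j\neq\mathbf 0$ and $\rho_j\le-0.95\mu$ for $1\le j\le T+1$. This holds for $j=1$, since $\rho_1\le-\mu+\|\mathbf y_1-\mathbf y_0\|$. Suppose that it holds up to some $j\le T$. For $i\le j$, apply Lemma A.1 with $A=H_i+\alpha_iI$. It gives $\mathbf d_{i+1}\ne\mathbf 0$ and

$$\|\mathbf d_i\|\le\chi(\alpha_i)\|\mathbf d_{i+1}\|,\qquad\rho_{i+1}\le\rho_i+5\eta_i+\|\mathbf y_{i+1}-\mathbf y_i\|.\tag{3.11}$$

The last term accounts for replacing $H_i$ by $H_{i+1}$. Since $\chi\le\frac23$ on $\mathcal A$,

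$$\sum_{i=1}^j\eta_i\le\tfrac32\|\mathbf d_j\|+\sum_{i=1}^j\|\mathbf s_i'\|\le4\theta\mu .$$

Summing the second inequality in (3.11) now gives $\rho_{j+1}\le-\mu+21\theta\mu\le-0.95\mu$. This proves the claim, and with it

$$\|\mathbf d_1\|\le2\theta\mu\prod_{j=1}^T\chi(\alpha_j).\tag{3.12}$$

*The probability.* The values of $\mathbf v^T\boldsymbol\xi_k$ that give a stall with a prescribed word lie in an interval whose length is at most the right-hand side of (3.12). We sum over all words in $\mathcal A^T$ and use (3.10). The stalling values then have total measure at most $2\theta\mu(2/3)^T\le\kappa\sigma^4$.

The volume of the unit ball in $\mathbb R^{m-1}$ is at most $\sqrt m$ times that of the unit ball in $\mathbb R^m$. By Fubini's theorem and (3.4), the probability of a stall is at most $\sqrt m\,\kappa\sigma^3\le\sigma^2$. ∎

**THEOREM 3.5.** *Suppose that (3.1) and (3.3) hold, and apply Algorithm 3.1 with either perturbation policy.*

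(i) *Under either acceptance rule, every run has $N\le C\kappa^{4/3}$. This includes the case $b=\infty$.*

(ii) *Let $b<\infty$. With probability at least $1-2^{-b}$, for all $\gamma\ge502$,*

$$N_\gamma\le\begin{cases}C\kappa\,(\log\kappa+\sqrt b+b^2/\gamma^3)&\text{under the simple rule},\\ C\kappa\,(\sqrt b+b^2/\gamma^3)&\text{under the strict rule}.\end{cases}\tag{3.13}$$

*On the same event, $N$ satisfies these bounds without the term $b^2/\gamma^3$.*

*Proof.* Fix $\gamma\ge1$ and an integer $n\le\bar n$, and suppose that $N_\gamma>n$. We bound $n$ by counting the iterations $k<n$.

*Long steps and doublings.* A long step has $\Delta f_k\ge1/128$. By Lemma 3.2, there are $O(\kappa)$ of them. The number of doublings exceeds the number of halvings by $\log_2(\nu_n/\nu_0)\le\log_2(4\kappa^2)$. Hence, if there are $S$ short steps,

$$n\le2S+O(\kappa).\tag{3.14}$$

*Unsettled short steps.* A *block* is a maximal sequence of short steps that are consecutive among the accepted steps. By Lemma 3.3, every block except possibly the last is followed by a long step. So there are $O(\kappa)$ blocks.

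Let a block begin at iteration $i$. By (3.7), (3.8), and induction, if $k$ is the $j$th step after $i$ in the block, then

$$\nu_k\le\max\{2^{-j}\nu_i,\ 2\mu_k+2\}.$$

The same inequalities show that a settled step is followed in its block only by settled steps. The block thus has at most $\log_2(1+\nu_i)$ unsettled steps. Since $\nu_i\le4\kappa$, the total number $U$ of unsettled short steps is $O(\kappa\log\kappa)$.

Under the strict rule we can do better. For every block but the first, the accepted step before $i$ is a long step $k$. We have $\mathbf x_i=\mathbf x_{k+1}$, and

$$\mu_i\le\nu_k+\|\boldsymbol\delta_k\|+1,\qquad\|\mathbf g_i\|\le\nu_k\|\boldsymbol\delta_k\|+\tfrac12\|\boldsymbol\delta_k\|^2+1 .$$

By (3.5), any shift of at least $\max\{\mu_i+1,\|\mathbf g_i\|\}$ gives an accepted step from $\mathbf x_i$. Therefore

$$\nu_i\le\max\{\nu_k,\ 2\mu_i+2,\ 2\|\mathbf g_i\|\}\le C(\nu_k+1)\|\boldsymbol\delta_k\|^2\le C\Delta f_k,$$

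where we used $\|\boldsymbol\delta_k\|>\frac14$ and (3.6). Summing over the blocks gives $U=O(\kappa)$.

*Settled steps with $\mu_k\le\gamma-1$.* Here $\nu_k\le2\gamma$ and $\lambda_{\min}(G_{k+1})\ge-\gamma$. Since $N_\gamma>n$, we must have $\|\mathbf g_{k+1}\|>1$. Then (3.7) gives $\nu_k\|\boldsymbol\delta_k\|>\frac34$, and (3.6) gives $\Delta f_k\ge9/(256\gamma)$. There are $O(\kappa\gamma)$ such steps.

The remaining short steps are settled and have $\mu_k>\gamma-1$. We call them *ridge steps*. For $\gamma=1+(3\kappa)^{1/3}$ there are none, by Lemma 3.2. In that case (3.14) gives $n\le C\kappa^{4/3}$. By (3.3), $\bar n$ exceeds this bound, and (i) follows.

*Ridge steps.* Now let $b<\infty$ and $\gamma\ge502$. By Lemma 3.4 and a union bound, with probability at least $1-\bar n\sigma^2\ge1-\sigma$ there is no stall at any settled, perturbed step with $k<\bar n$ and $\mu_k\ge500$. We work on this event, which does not depend on $\gamma$.

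A *candidate* is a settled, perturbed step with $\mu_k\ge\gamma-2$. Under (P1), every ridge step is a candidate. Under (P2), consider a ridge step $k$ that is not one of the last two steps in its block. The next two steps are settled, and their values of $\mu$ are at least $\mu_k-1$. If neither followed a failed test, the second would use the shift $\nu_k/4\le(\mu_k+1)/2$. But it needs a shift of at least $\mu_k$ to pass. So one of the two is a candidate. Under either policy, the number of ridge steps is at most twice the number of candidates, plus $O(\kappa)$.

We cover the candidates by disjoint *windows*. Start a window at the first candidate $k$ not yet covered, and include the accepted steps $\mathbf s_0,\mathbf s_1,\dots$. End it at the first $j$ for which $\mathbf s_j$ is long or

$$\sum_{i=0}^j(\|\mathbf s_i\|+\sigma)>\theta\mu_k .$$

The last window may be cut off at iteration $n$. By Lemma 3.3, every step in a window is short or long. Since there is no stall, a window has at most $T+1$ steps. Each of them starts within $\theta\mu_k$ of $\mathbf x_k$, so its shift is at least $(1-\theta)\mu_k\ge\gamma/2$.

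If a window ends with a long step, then that step has $\Delta f\ge\gamma/256$. In any other completed window, (3.4) gives $\sum\|\mathbf s_i\|\ge\theta\mu_k/2\ge\theta\gamma/4$. By (3.6) and the Cauchy–Schwarz inequality, the reductions in such a window sum to at least

$$\frac\gamma{16}\,\frac{(\theta\gamma/4)^2}{T+1}\ge\frac{c\gamma^3}b .$$

Hence there are at most $1+C\kappa(1/\gamma+b/\gamma^3)$ windows. If there is any window at all, then $\gamma\le\kappa+2$, so the term 1 can be absorbed. The number of candidates is therefore at most

$$C\kappa\,(b/\gamma+b^2/\gamma^3)\le C\kappa\,(\gamma+b^2/\gamma^3).$$

*Conclusion.* Inserting these counts in (3.14), we obtain

$$n\le C\,(U+\kappa\gamma+\kappa b^2/\gamma^3).$$

Let $\gamma_0=\max\{502,\sqrt b\}$. For $502\le\gamma\le\gamma_0$, the right-hand side has the form (3.13). It is $O(\kappa b^2)$, which is less than $\bar n$ by (3.3). So $N_\gamma>n$ is impossible once $n$ is the first integer above this bound. For $\gamma>\gamma_0$ we use $N\le N_\gamma\le N_{\gamma_0}$ and $b^2/\gamma_0^3\le\sqrt b$. ∎

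### 3.4. Lower bounds.

We now show that the terms in Theorem 3.5 are needed.

**THEOREM 3.6.** *Let $m\ge3$, $\ell\ge(L^2D)^{1/3}$, and $\nu_0=\epsilon$. Let $\kappa$ exceed a sufficiently large absolute constant, and let (3.3) hold. For each statement below there are $f\in C^\infty$ and $\mathbf x_0$ satisfying (3.1) for which the statement holds, whatever values the perturbations take.*

(i) *Under either acceptance rule, $N\ge c\kappa\min\{\kappa^{1/3},\sqrt b\}$.*

(ii) *If $b<\infty$ and $\gamma$ is given, with $1\le\gamma\le c\min\{\kappa^{1/3},\sqrt b\}$, then $N_\gamma\ge c\kappa b^2/\gamma^3$ under either acceptance rule.*

(iii) *Under the simple rule, $N\ge c\kappa\log\kappa$.*

*Moreover, when $b=\infty$, a single $f$ gives (i) for every $\mathbf x_0$ in a ball of radius $c(D/L)^{1/3}$.*

*Proof.* Throughout, $K$ is a large absolute constant, fixed before the small constants that follow it. Each function is constant in the coordinates that are not mentioned. In scaled units we have $\nu_0=1$ and $\ell\ge\kappa^{1/3}$.

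*A ridge whose unstable direction alternates.* Fix three smooth functions of one variable:

- $a$ has period 1 and satisfies $a\ge-\frac34$, with $a=-\frac34$ on $[0,\frac12]$ and $a=5^{25}$ on $[\frac58,\frac78]$;
- $\psi$ has compact support, and $\psi(u)=\frac12u^2$ for $|u|\le1$;
- $\phi$ has compact support, $|\phi|\le\frac14$, and $\phi(u)=-u$ for $|u|\le\frac18$.

Let $\Lambda$ be a power of two and $\beta$ a positive number such that

$$16\le\Lambda\le c\kappa^{1/3},\qquad25K\Lambda^2/b\le\beta\le2.\tag{3.15}$$

Put $P=K\Lambda$, $h=\beta/\Lambda$, and $\mathbf x_0=\mathbf 0$, and define

$$f(t,y,z)=\kappa\,\phi\Big(\frac{\beta t}\kappa\Big)+\Lambda P^2\Big[a\Big(\frac tP\Big)\psi\Big(\frac yP\Big)+a\Big(\frac tP+\frac12\Big)\psi\Big(\frac zP\Big)\Big].\tag{3.16}$$

The third derivatives are $O(\kappa^{-2}+K^{-1})$, the Hessian is $O(\Lambda)$, and $|f|\le\kappa/4+O(K^2\Lambda^3)$. So (3.1) holds, with $|f|\le\kappa/2$, when $K$ is large and $c$ is small. We claim that

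$$\|\mathbf g_k\|>\beta/2\quad\text{and}\quad\lambda_{\min}(G_k)<-\Lambda/2\qquad\text{for }k\le\frac{\kappa\Lambda}{12\beta^2}.\tag{3.17}$$

Consider the tube $|t|\le\kappa/(8\beta)$, $|y|,|z|\le c_1h$, where $c_1$ is small. Let $\mathbf e_1$ be the unit vector in the $t$ direction. On the axis of the tube,

$$\nabla f=-\beta\mathbf e_1,\qquad\nabla^2f=\Lambda\,\mathrm{diag}\big(0,\ a(t/P),\ a(t/P+\tfrac12)\big),$$

so the smallest eigenvalue is $-\frac34\Lambda$. Within the tube, the gradient differs from its value on the axis by $O(c_1\beta)$, and the Hessian differs by at most $2c_1h\le1$. The two inequalities in (3.17) therefore hold in the tube.

In the tube, shifts up to $\Lambda/2$ fail the test. The shift $\Lambda$ passes, with $\lambda_{\min}(G_k+\Lambda I)\ge\Lambda/8$. For this shift,

$$(G_k+\Lambda I)(\boldsymbol\delta_k-h\mathbf e_1)=-(\mathbf g_k+\beta\mathbf e_1)-hG_k\mathbf e_1=O(c_1\beta).$$

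Hence $\|\boldsymbol\delta_k-h\mathbf e_1\|\le h/4$, and the step is short. Also $h\ge1/b$ by (3.15), so $\sigma\le h/4$. While the iterates remain in the tube, every accepted step thus uses the shift $\Lambda$ and advances $t$ by between $h/2$ and $3h/2$.

Write $\delta_t$ and $\delta_y$ for the components of the step. The $y$ row of (2.1) gives exactly

$$y+\delta_y=\frac{1-a'(t/P)\,\delta_t/P}{1+a(t/P)}\;y .$$

For large $K$, the multiplier has modulus at most 5. Its modulus is at most $5\cdot5^{-25}$ wherever $a(t/P)=5^{25}$.

Let $M=\lceil4P/h\rceil$. Any $M$ consecutive accepted steps advance $t$ by at least $2P$. They therefore cross an interval of length $P/4$ on which $a(t/P)=5^{25}$. At least $P/(6h)-1\ge M/25$ of them start in that interval. So the product of their multipliers has modulus at most 1. It follows that any product of consecutive multipliers has modulus at most $5^M$.

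By (3.15), $M\le5K\Lambda^2/\beta\le b/5$. Since $y$ starts at zero, after $j$ accepted steps we have $|y|\le j\sigma5^M\le j2^{-b/2}$. The same bound holds for $z$.

Let $j\le\kappa\Lambda/(12\beta^2)$. Then $0\le t\le\kappa/(8\beta)$. If $b=\infty$, then $y=z=0$. Otherwise $j\le\kappa b^2$, and (3.3) gives

$$|y|,|z|\le\kappa b^22^{-b/2}\le c_1/b\le c_1h .$$

By induction the iterates stay in the tube, which proves (3.17).

For (i), take $\beta=2$ and the largest $\Lambda$ allowed by (3.15). For (ii), let $\Lambda$ be the least power of two with $\Lambda\ge\max\{16,2\gamma\}$, and take $\beta=25K\Lambda^2/b$. Both statements then follow from (3.17).

*A ball of initial points.* Let $b=\infty$ and take $f$ as in (i), so that $P\ge c\kappa^{1/3}$. Define

$$F(\mathbf x)=\tfrac12\|\mathbf x\|^2\,l(\mathbf x),\qquad l(\mathbf x)=\ln\frac{100P}{\|\mathbf x\|}.$$

Then $\nabla F=(l-\frac12)\mathbf x$ and $\nabla^2F=(l-\frac12)I-\mathbf x\mathbf x^T/\|\mathbf x\|^2$. In particular, $(\nabla^2F+I)\mathbf x=\nabla F$.

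Let $B$ be the ball with center $-3P\mathbf e_1$ and radius $P$. Use a smooth radial cutoff to replace $f$ by $F$ near $B$, leaving $f$ unchanged outside the concentric ball of radius $2P$. On that larger ball, the derivatives of order $i\le3$ of both $f$ and $F$ are $O(\Lambda P^{2-i})$. The bounds stated after (3.16) are therefore preserved.

For $\mathbf x_0\in B$ we have $l>3$, so the shift $\nu_0=1$ passes the test. The step is $\boldsymbol\delta_0=-\mathbf x_0$, and $r_0=l/(l+\frac12)>\frac34$. Thus $\mathbf x_1=\mathbf 0$ and $\nu_1=\frac12$. The run then continues along the ridge as before. Since $\|\mathbf g_0\|>1$, the bound in (i) holds on all of $B$.

*Steps with almost no decrease.* For (iii) we interpolate prescribed data in one variable, as in [4]. Let $J$ be the largest integer with $2^J\le c\kappa^{1/3}$. Let $\alpha_0,\alpha_1,\dots$ repeat the pattern

$$1,\ 2,\ \dots,\ 2^{J-1},\ 2^J,\ 2^{J-1},\ \dots,\ 2,$$

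which has period $2J$. Call $k$ *rising* if $\alpha_{k+1}=2\alpha_k$, and *falling* otherwise. Set $p_0=F_0=0$ and $p_{k+1}=p_k+\beta_k/\alpha_k$, where

$$\begin{aligned}\beta_k&=K\alpha_k^2,&F_{k+1}&=F_k-1/\alpha_k&&\text{if }k\text{ is rising},\\ \beta_k&=K,&F_{k+1}&=F_k-K^2/\alpha_k&&\text{if }k\text{ is falling}.\end{aligned}$$

Let $l_k(t)=F_k-\beta_k(t-p_k)$. For falling $k$ we have $l_{k+1}=l_k$. Over one period, $F_k$ drops by less than $K^2+2$. So with

$$n=2J\Big\lfloor\frac{\kappa}{4(K^2+2)}\Big\rfloor\ge c\kappa\log\kappa$$

we have $F_n\ge-\kappa/4$.

Fix a smooth function $\zeta$ that equals 0 on $(-\infty,\frac13]$ and 1 on $[\frac23,\infty)$. For $k<n$ define

$$f(t)=l_k(t)+\zeta\Big(\frac{t-p_k}{p_{k+1}-p_k}\Big)\big(l_{k+1}(t)-l_k(t)\big),\qquad p_k\le t\le p_{k+1}.$$

Put $f=l_0$ for $t\le0$. On $[p_n,p_n+K]$, pass from $l_n$ to the constant $F_n$ in the same way, and keep $f$ constant beyond.

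A rising interval has length $K\alpha_k$. On it, $l_{k+1}-l_k$ has size $O(K^2\alpha_k^3)$ and slope $O(K\alpha_k^2)$. Hence $f-F_k=O(K^2\alpha_k^3)$, $f''=O(\alpha_k)$, and $f'''=O(1/K)$ there. The same bounds, with $\alpha_n=1$, hold on the final interval. So (3.1) holds with $\mathbf x_0=\mathbf 0$. Also, $f=l_k$ within distance 1 of $p_k$.

We show by induction that $\nu_k=\alpha_k$ and $|t_k-p_k|\le k\sigma$ for $k\le n$, where $t_k$ is the first coordinate of $\mathbf x_k$. Assume this for some $k<n$. Then $G_k=0$, the test is passed, and the step is $\beta_k/\alpha_k$. If $k$ is falling, then $r_k=1$. If $k$ is rising, then $\Delta q_k\ge K^2$, while

$$\Delta f_k=1/\alpha_k+(\beta_{k+1}-\beta_k)(t_k-p_k)\in(0,2)$$

by (3.3). So $0<r_k<\frac14$. In both cases the simple rule accepts the step, and $\nu_{k+1}=\alpha_{k+1}$. This completes the induction. Since $\|\mathbf g_k\|=\beta_k>1$ for $k\le n$, we have $N>n$. ∎

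Several comments on Theorems 3.5 and 3.6 follow.

1. Under the hypotheses of Theorem 3.6, the worst-case count has exactly the order (1.2) for the simple rule. For the strict rule it has order $\kappa\min\{\kappa^{1/3},\sqrt b\}$. The dimension and $\ell$ enter the upper bounds only through (3.3).

2. Any upper bound on the Lipschitz constant may be used as $L$. For a target gradient norm $\tau$, the choice $\epsilon=\sqrt\tau$ therefore requires no knowledge of $L$: apply the theorem with $\max\{L,1\}$. Fix $f$, $\mathbf x_0$, and $\nu_0$, and take $\sigma=\tau^p$ for a sufficiently large fixed $p$. As $\tau\to0$, with high probability,
$$N=O\big(\tau^{-3/2}\log(1/\tau)\big)\ \ \text{(simple rule)},\qquad N=O\big(\tau^{-3/2}\sqrt{\log(1/\tau)}\big)\ \ \text{(strict rule)},$$
where the constants now depend on $L$, $D$, and $p$. The first bound has the same order as that in [11], and the second is smaller.

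3. Part (ii) of Theorem 3.5 is a quantitative substitute for the second order assertion of [12, Theorem 3.4]. The curvature bound $-\max\{502,\sqrt b\}\,\epsilon$ comes at no extra cost. The bound $-502\,\epsilon$ costs $O(\kappa b^2)$ iterations, and Theorem 3.6(ii) shows that the power $b^2$ is correct.

4. Under (P2), no step is perturbed at a point where $\nabla^2f\succeq\epsilon I$, since no test fails there. Near a minimizer whose Hessian eigenvalues all exceed $\epsilon$, the iteration is the unperturbed one, and its local convergence is unchanged.

5. The last assertion of Theorem 3.6 shows that a random starting point, drawn from a ball whose radius is independent of $\tau$, cannot replace the later perturbations. The example uses the value of $\nu_0$. Du et al. [8] found a related slowdown for gradient descent, and [17, Remark 6] collapses an open set in one gradient step.

## 4. Timestepping.

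### 4.1. Gradient systems.

With $\Delta t_k=1/\nu_k$, Algorithm 3.1 is an adaptive linearized implicit Euler method for (1.1). The quantity $\|\mathbf g_k\|$ is the size of the vector field, and the eigenvalues of $-G_k$ are the local growth rates. Taking $\gamma=\max\{502,\sqrt b\}$ in Theorem 3.5 gives the following form of the result.

**THEOREM 4.1.** *Suppose that (3.1) and (3.3) hold, with $\nu_0=1/\Delta t_0$ and $b<\infty$. With probability at least $1-2^{-b}$, within $C\kappa(\log\kappa+\sqrt b)$ attempted timesteps the method reaches a point where the vector field has norm at most $\epsilon^2/L$ and no eigenvalue of its Jacobian exceeds $\max\{502,\sqrt b\}\,\epsilon$. Under the strict rule, $C\kappa\sqrt b$ attempted timesteps suffice.*

Higham [12] noted that this method, unlike local error control, has no user-supplied tolerance. Theorem 4.1 shows that the margin $\epsilon$ acts as one. The theorem concerns arrival at an approximate steady state. It does not identify that state with the limit of the exact trajectory through $\mathbf x_0$.

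### 4.2. Timestep switching and stability.

A controller that chooses among several maps according to the current state can hold an orbit near an unstable set, provided that it has enough choices to offset the expansion. This balance is familiar from the data rate theorems of control theory [18]. Inequality (3.10) says that the timestep controller has too few choices. The stability function of the implicit Euler method is $1/(1-z)$. Two timesteps compete on a ridge only if the larger one puts $z$ close to the pole at 1. The reciprocals of the two amplification factors are then about 0 and $\frac12$, and their sum is less than 1. Thus the eigenvalue test, which causes the slow phase in exact arithmetic, also confines the switching to a regime where it is harmless.

Three limitations should be noted. First, floating point errors are not isotropic. They preserve the line $y=0$ in the example of subsection 3.1, so the guarantee requires perturbations to be added deliberately, as in (P2). Second, the ridge (3.16) needs two transverse directions, and we do not know the sharp dependence on $b$ when $m\le2$. Third, the proofs rely on the decrease of $f$ and the symmetry of its Hessian. They do not cover the general ODEs treated by pseudo-transient continuation [15].

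## Appendix A. Perturbed inverse iteration.

For exact inverse iteration with a positive definite matrix, the Rayleigh quotient does not increase; see [20] for background. We need a version that allows an error in the right-hand side and does not involve the largest eigenvalue.

**LEMMA A.1.** *Let $A$ be symmetric positive definite, and write $R(\mathbf u)=\mathbf u^TA\mathbf u/\|\mathbf u\|^2$. Suppose that $0\le\eta<\alpha$, $\mathbf u\ne\mathbf 0$, and*

$$A\mathbf u^+=\alpha\mathbf u+\mathbf w,\qquad\|\mathbf w\|\le\eta\|\mathbf u\| .$$

*Then $\mathbf u^+\ne\mathbf 0$ and, with $\omega=(\alpha+\eta)^2/(\alpha-\eta)^2$,*

$$\|\mathbf u\|\le\frac{\omega R(\mathbf u)}\alpha\,\|\mathbf u^+\|,\qquad R(\mathbf u^+)\le\omega R(\mathbf u).$$

*Proof.* We have $\mathbf u^TA\mathbf u^+\ge(\alpha-\eta)\|\mathbf u\|^2>0$, so $\mathbf u^+\neq\mathbf 0$. Put $\varrho=\|\mathbf u^+\|/\|\mathbf u\|$. The Cauchy–Schwarz inequality in the inner product defined by $A$ gives

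$$(\alpha-\eta)^2\le R(\mathbf u)R(\mathbf u^+)\varrho^2 .$$

Multiplying the defining equation by $(\mathbf u^+)^T$ gives

$$R(\mathbf u^+)\varrho\le\alpha+\eta .$$

Together these yield $\varrho\ge(\alpha+\eta)/(\omega R(\mathbf u))$, which implies the first assertion. The second follows from $R(\mathbf u^+)\le(\alpha+\eta)/\varrho$. ∎
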